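\documentclass[11pt,a4paper]{amsart}

\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Var}{\operatorname{Var}}

\title[Gaussian domination for the Ginibre ensemble]{On Gaussian domination for the logarithm of the characteristic polynomial of the Ginibre ensemble}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $h_N$ be the centered logarithm of the absolute value of the characteristic polynomial of an $N\times N$ complex Ginibre matrix. On the unit disk it converges to the Gaussian field $h$ with covariance $-\frac12\log|z-w|$. We prove that on test measures of finite energy and total mass zero, the Laplace transform of $h_N$ is at most that of $h$, for every $N$ and with no error term. The constant part of the field spoils this inequality, and we find by how much: the field with covariance $\frac12\log(R/|z-w|)$ dominates every $h_N$ on test measures of arbitrary mass if and only if $R\geq R_*$, where $R_*=1.2347\ldots$ is explicit. The main step is a Szeg\H{o} inequality for the moment determinants of an arbitrary rotation invariant measure in the plane. It also gives the sharp sub-Gaussian bound for all Ginibre linear statistics of finite Dirichlet energy.
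\end{abstract}

\maketitle

\section{Introduction}

The purpose of this note is to find the inequality, valid for each matrix size, that lies behind a limit theorem of Rider and Vir\'ag \cite{rv} and Webb \cite{webb}. Let $z_1,\dots,z_N$ be the eigenvalues of a complex Ginibre matrix, scaled to fill the unit disk $\U$, and let
\begin{equation}\label{eq:hN}
h_N(z)=\sum_{i=1}^N\bigl(\log|z-z_i|-\E\log|z-z_i|\bigr).
\end{equation}
Rider and Vir\'ag showed that $h_N$ converges, modulo additive constants, to a Gaussian Free Field. Webb identified the constant part as well: on $\U$ the limit is the Gaussian field $h$ with covariance $-\frac12\log|z-w|$. His proof rests on a bound, uniform in $N$, for the variances of the Fourier--Bessel coefficients of $h_N$, and he expects this bound to be far from optimal. The most one could hope for is that no variance ever exceeds its limit. We ask whether the same could even be true of the Laplace transform, that is, whether
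\begin{equation}\label{eq:question}
\E e^{h_N(\varphi)}\leq \E e^{h(\varphi)}
\end{equation}
for all $N$ and all real signed measures $\varphi$ of finite logarithmic energy on $\overline{\U}$. Domination will always be meant in this sense.

\vspace{0.3cm}

The answer (Theorem \ref{th:main}) is that the constant part is the only obstruction. Inequality \eqref{eq:question} holds whenever $\varphi$ has total mass zero, and for every other value of the mass it fails for some $\varphi$. One can repair it by adding an independent Gaussian constant to $h$, which changes the covariance to $\frac12\log(R/|z-w|)$. As no such constant survives in the limit, one might expect that $R$ can be taken close to $1$ for large $N$. This is false. Domination holds for all $N$ if $R\geq R_*$, and it fails for all large $N$ if $R<R_*$, where
\begin{equation}\label{eq:Rstar}
R_*=\frac{1}{\sqrt{\alpha_*}}\exp\Bigl(1-\frac{3}{4\alpha_*}\Bigr)=1.2347\ldots
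\end{equation}
and $\alpha_*=2.878\ldots$ is the root in $(1,\infty)$ of $(1+\alpha)\log(1+\alpha)=2\alpha-\frac12$.

\vspace{0.3cm}

The case of mass zero is an instance of a bound for linear statistics (Theorem \ref{th:linstat}): for every $N$ and every real $f$ with $\nabla f\in L^2(\C)$,
\begin{equation}\label{eq:introlin}
\log\E\exp\sum_{i=1}^N\bigl(f(z_i)-\E f(z_i)\bigr)\leq\frac1{8\pi}\int_\C|\nabla f|^2d^2z,
\end{equation}
and the constant is optimal. Most of this bound has nothing to do with the Gaussian weight. If $f$ is also continuous and has mean zero on each circle around the origin, we prove \eqref{eq:introlin} for points with law proportional to $\prod_{i<j}|z_i-z_j|^2\prod_i\mu(dz_i)$, where $\mu$ is \emph{any} rotation invariant, locally finite measure for which this law exists (Theorem \ref{th:szego}). No smoothness or subharmonicity of a potential is needed, so hard edges and gaps are allowed.

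\vspace{0.3cm}

Error-free inequalities like \eqref{eq:introlin} are known for two finite ensembles with constant density. For the circular unitary ensemble the inequality goes back to Szeg\H{o} (see \cite{simon}), and it is the case of Theorem \ref{th:szego} in which $\mu$ lives on one circle. For the spherical ensemble it is due to Berman \cite{berman1}, who used convexity along geodesics of K\"ahler metrics and asked which other determinantal processes obey such bounds. The closest earlier result for the Ginibre ensemble is also Berman's \cite{berman2}. It covers general planar potentials and has the optimal Dirichlet term, but it is centered at the equilibrium measure and carries an additive error in the exponent, for which the bounds given there grow with $N$. The optimal Poincar\'e inequality of Chafa\"i \cite{chafai} and Suzuki \cite{suzuki} bounds the variance of a linear statistic by $\frac1{2\pi}\int|\nabla f|^2$, twice what \eqref{eq:introlin} gives. For general rotation invariant measures, Ehrhardt and Rider \cite{er} proved limit theorems for functions of the angle alone; these have infinite Dirichlet energy unless they are constant. To our knowledge Theorems \ref{th:szego}, \ref{th:linstat} and \ref{th:main} are new.

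\vspace{0.3cm}

The interest in the constant part in \cite{webb} came from multiplicative chaos, where exponential moments of $h_N$ are the basic quantities. Their asymptotics have since been found by Webb and Wong \cite{ww} at one point, and by Bourgade, Dubach, Hartung and Keles \cite{bdhk} for a fixed number of mesoscopically separated points and bounded exponents. Domination gives an explicit upper bound of the same form for any number of points at distance at least $N^{-1/2}$ inside the disk, with no separation condition and with arbitrary nonnegative exponents (Corollary \ref{cor:moments}).

\vspace{0.3cm}

We first collect some facts about the Dirichlet energy and symmetric functions. We then prove the inequality for rotation invariant measures, by adding the circles that make up $\mu$ one at a time and following the eigenvalues of a Gram matrix. After this we turn to the Ginibre ensemble and its radial statistics, and introduce the Gaussian fields and the number $R_*$. The last section contains the domination theorem and its consequences.

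\section{The Dirichlet energy, circular means and symmetric functions}

Throughout, $\sigma_r$ is the uniform probability measure on $\{|z|=r\}$. For real $x$ we write $x_+=\max(x,0)$ and $\log^+x=\log\max(x,1)$.

\begin{definition}
Let $\dot H^1$ be the space of real $f\in L^2_{\mathrm{loc}}(\C)$ with $\nabla f\in L^2(\C)$, and put
\[
\D(f)=\frac1{8\pi}\int_\C|\nabla f|^2d^2z.
\]
For locally integrable $f$, let $f^\circ(z)=\frac1{2\pi}\int_0^{2\pi}f(e^{i\theta}z)d\theta$ and $f^\perp=f-f^\circ$. The profile of $f$ is the function $F$ with $f^\circ(z)=F(|z|^2)$.
\end{definition}

Averaging over rotations is an orthogonal projection for the Dirichlet form. Thus for $f\in\dot H^1$ the profile is locally absolutely continuous on $(0,\infty)$ and
\begin{equation}\label{eq:split}
\D(f)=\D(f^\perp)+\frac12\int_0^\infty uF'(u)^2du.
\end{equation}
Wirtinger's inequality on each circle gives
\begin{equation}\label{eq:wirt}
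\int_\C\frac{|f^\perp(z)|^2}{|z|^2}d^2z\leq 8\pi\D(f^\perp).
\end{equation}

\begin{definition}
We call $f$ elementary if it is smooth, compactly supported and of the form $f(re^{i\theta})=2\,\mathrm{Re}\sum_{n=1}^Mf_n(r)e^{in\theta}$. For such $f$ and $0<r<s$, let
\[
\epsilon(r,s)=\sum_{n=1}^M\frac{n\,|f_n(r)-(r/s)^nf_n(s)|^2}{1-(r/s)^{2n}}.
\]
\end{definition}

\begin{lemma}\label{le:approx}
Let $f\in\dot H^1$ and $f^\circ=0$. There are elementary functions $f^{(j)}$ with $\limsup_j\D(f^{(j)})\leq\D(f)$ which converge to $f$ almost everywhere, and everywhere if $f$ is continuous.
\end{lemma}

\begin{proof}
Multiply $f$ by $\chi(|z|/T)$, where $0\leq\chi\leq1$ is smooth, equals $1$ on $[0,1]$ and vanishes on $[2,\infty)$. This increases $\|\nabla f\|_{L^2}$ by at most a constant times the norm of $f/|z|$ in $L^2(|z|>T)$, which tends to zero by \eqref{eq:wirt}. Next take a Fej\'er mean in the angular variable and convolve with a radial mollifier. These two operations are averages of rotations and translations, so they do not increase $\D$. They approximate a compactly supported function in $L^2$, and uniformly if it is continuous. All three operations commute with rotations, so the result is elementary. A diagonal sequence has the required properties.
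\end{proof}

\begin{lemma}\label{le:energy}
If $f$ is elementary and $0<r_1<\dots<r_K$, then
\[
\sum_{i=1}^{K-1}\epsilon(r_i,r_{i+1})\leq\D(f).
\]
\end{lemma}

\begin{proof}
Put $u_n(t)=t^{-n}f_n(t)$. As $f_n$ vanishes at $0$ and near $\infty$, the integral of $(|f_n|^2)'$ is zero, and therefore
\[
\D(f)=\frac12\sum_n\int_0^\infty\Bigl(|f_n'|^2+\frac{n^2}{t^2}|f_n|^2\Bigr)t\,dt=\frac12\sum_n\int_0^\infty|u_n'|^2t^{2n+1}dt.
\]
By the Cauchy--Schwarz inequality, the $n$th term of $\epsilon(r,s)$ is
\[
\frac{n|u_n(r)-u_n(s)|^2}{r^{-2n}-s^{-2n}}\leq\frac12\int_r^s|u_n'|^2t^{2n+1}dt.
\]
Now sum over $n$ and over the intervals $(r_i,r_{i+1})$.
\end{proof}

We next explain where $\epsilon(r,s)$ comes from. For $\zeta\in\C^k$ write $V_k(\zeta)=\prod_{i<j}(\zeta_j-\zeta_i)$ and $p_n(\zeta)=\sum_i\zeta_i^n$. For a symmetric entire function $\Psi$ on $\C^k$ put
\[
\|\Psi\|_{(k)}^2=\frac1{k!}\int|\Psi|^2|V_k|^2d\sigma_1^{\otimes k}.
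\]
The following lemma combines two known ingredients: the Gaussian description of power sums, as used in \cite{ds,bd}, and the norm of an affine composition operator on the Fock space \cite{cms}.

\begin{lemma}\label{le:fock}
For $0<q<1$, $g_1,\dots,g_M\in\C$ and any symmetric entire $\Psi$,
\[
\bigl\|e^{\sum_ng_np_n}\Psi(q\,\cdot)\bigr\|_{(k)}^2\leq\exp\Bigl(\sum_{n=1}^M\frac{n|g_n|^2}{1-q^{2n}}\Bigr)\|\Psi\|_{(k)}^2.
\]
\end{lemma}

\begin{proof}
The ring $\C[p_1,p_2,\dots]$ of symmetric functions has a Hermitian inner product in which the Schur functions $s_\lambda$ are an orthonormal basis, while the monomials $\prod_np_n^{a_n}$ are orthogonal with squared norms $\prod_nn^{a_n}a_n!$. Restriction to $k$ variables is a ring homomorphism. It sends $s_\lambda$ to zero if $\lambda$ has more than $k$ parts, and by the bialternant formula it sends the other $s_\lambda$ to a basis of the symmetric polynomials which is orthonormal for $\|\cdot\|_{(k)}$. For these facts see \cite[I.3--I.4]{macdonald}.

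Let $Z_1,Z_2,\dots$ be independent standard complex Gaussians, so that $\E|Z_n|^{2a}=a!$. It follows that for every polynomial $H$,
\begin{equation}\label{eq:gauss}
\bigl\|H(p_1,p_2/\sqrt2,p_3/\sqrt3,\dots)\bigr\|_{(k)}^2\leq\E|H(Z_1,Z_2,Z_3,\dots)|^2,
\end{equation}
and that every symmetric polynomial in $k$ variables can be represented by an $H$ for which equality holds. By dominated convergence, \eqref{eq:gauss} extends to $H$ equal to a polynomial times the exponential of a linear form in finitely many variables.

By Taylor approximation we may assume that $\Psi$ is a polynomial. Represent it by an $H$ with equality in \eqref{eq:gauss}. Then $e^{\sum g_np_n}\Psi(q\,\cdot)$ is represented by
\[
e^{\sum_n\sqrt n\,g_nw_n}H(qw_1,q^2w_2,\dots).
\]
Treating one variable at a time, with $t=q^n$ and $b=\sqrt n\,g_n$, we only need
\begin{equation}\label{eq:onevar}
\E|e^{bZ_1}P(tZ_1)|^2\leq e^{|b|^2/(1-t^2)}\,\E|P(Z_1)|^2
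\end{equation}
for entire $P$ and $0<t<1$. For the norm $(\E|P(Z_1)|^2)^{1/2}$, the map $W_xP(w)=e^{xw-|x|^2/2}P(w-\overline x)$ is an isometry by a change of variables, and $C_tP(w)=P(tw)$ is a contraction because the monomials are orthogonal. Moreover,
\[
W_xC_tW_{-tx}P(w)=e^{(1-t^2)xw-(1-t^2)|x|^2/2}P(tw).
\]
Taking $x=b/(1-t^2)$ gives \eqref{eq:onevar}.
\end{proof}

\section{A Szeg\H{o} inequality for rotation invariant measures}

For a positive measure $\mu$ on $\C$, let
\[
D_N(\mu)=\frac1{N!}\int_{\C^N}|V_N|^2d\mu^{\otimes N}\in[0,\infty].
\]
When the moments are finite, Andr\'eief's identity says that $D_N(\mu)$ is the Gram determinant of $1,z,\dots,z^{N-1}$ in $L^2(\mu)$. To bound it we will keep track of the Gram determinants of all subspaces of polynomials at once.

\begin{definition}
Let $A$ and $B$ be positive definite Hermitian forms on the polynomials of degree less than $N$. For $1\leq k\leq N$ let
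\[
[A:B]_k=\max_{\dim E=k}\frac{\det(A|_E)}{\det(B|_E)},
\]
where both Gram determinants are computed in the same basis of $E$.
\end{definition}

Clearly $[A:C]_k\leq[A:B]_k[B:C]_k$. By Cauchy interlacing, $[A:B]_k$ is the product of the $k$ largest eigenvalues of $A$ relative to $B$. We begin by comparing two circles.

\begin{lemma}\label{le:two}
Let $f$ be elementary and $A_r(P)=\int|P|^2e^fd\sigma_r$. For $0<r<s$,
\[
[A_r:A_s]_k\leq(r/s)^{k(k-1)}e^{\epsilon(r,s)}.
\]
\end{lemma}

\begin{proof}
Let $P_1,\dots,P_k$ be a basis of $E$. Then $\det(P_i(\zeta_j))=V_k(\zeta)S(\zeta)$ for a symmetric polynomial $S$. By Andr\'eief's identity,
\[
\det(A_r|_E)=r^{k(k-1)}\|\Psi_r\|_{(k)}^2,\qquad\Psi_r(\zeta)=e^{\sum_nf_n(r)p_n(\zeta)}S(r\zeta).
\]
With $q=r/s$ and $g_n=f_n(r)-q^nf_n(s)$ we have $\Psi_r=e^{\sum g_np_n}\Psi_s(q\,\cdot)$, so the claim is Lemma \ref{le:fock}.
\end{proof}

The important point is that the factor $e^{\epsilon(r,s)}$ does not depend on $k$. To pass to many circles we use Weyl's lemma on log-majorization (see \cite[Chapter II]{bhatia}). It says that if $(x_l)_{l=0}^{N-1}$ and $(y_l)_{l=0}^{N-1}$ are positive and nonincreasing, and $\prod_{l<k}x_l\leq\prod_{l<k}y_l$ for all $k\leq N$, then
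\begin{equation}\label{eq:weyl}
\prod_{l<k}(c+x_l)\leq\prod_{l<k}(c+y_l)\qquad\text{for all }k\leq N\text{ and }c\geq0,
\end{equation}
since $t\mapsto\log(c+e^t)$ is convex and increasing.

\begin{theorem}\label{th:szego}
Let $\mu$ be a rotation invariant positive Borel measure on $\C$ which is finite on compact sets. Let $f\in\dot H^1$ satisfy $f^\circ=0$, and assume that $f$ is continuous or that $\mu$ is absolutely continuous. Then for every $N\geq1$,
\[
D_N(\mu)\leq D_N(e^f\mu)\leq e^{\D(f)}D_N(\mu).
\]
\end{theorem}

\begin{proof}
For the lower bound, rotate all $N$ points by a common uniform angle and apply Jensen's inequality to the average over that angle.

For the upper bound, Lemma \ref{le:approx} and Fatou's lemma allow us to assume that $f$ is elementary. By monotone convergence we may assume that $\mu$ has compact support. Both sides are continuous under weak convergence of measures on a fixed compact set. So it suffices to consider
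\[
\mu=\sum_{i=1}^Kc_i\sigma_{r_i},\qquad0<r_1<\dots<r_K,\quad c_1>0,\quad c_i\geq0.
\]
By adding a circle of weight zero, we can arrange that $f$ vanishes on $\{|z|=r_K\}$. Put
\[
S_i=\sum_{j\leq i}c_jA_{r_j},\qquad d_{i,l}=\sum_{j\leq i}c_j(r_j/r_i)^{2l},\qquad T_i=\sum_{j<i}\epsilon(r_j,r_{j+1}).
\]
Note that $d_{i,l}$ is nonincreasing in $l\geq0$. We claim that
\begin{equation}\label{eq:induction}
[S_i:A_{r_i}]_k\leq e^{T_i}\prod_{l=0}^{k-1}d_{i,l}\qquad\text{for }1\leq k\leq N.
\end{equation}

For $i=1$ both sides equal $c_1^k$. Assume \eqref{eq:induction} for some $i<K$, and let $q=r_i/r_{i+1}$. By submultiplicativity and Lemma \ref{le:two},
\[
[S_i:A_{r_{i+1}}]_k\leq e^{T_{i+1}}\prod_{l<k}q^{2l}d_{i,l}.
\]
Hence \eqref{eq:weyl} applies to the eigenvalues $x_0\geq\dots\geq x_{N-1}$ of $S_i$ relative to $A_{r_{i+1}}$, with $y_0=e^{T_{i+1}}d_{i,0}$ and $y_l=q^{2l}d_{i,l}$ for $l\geq1$. The eigenvalues of $S_{i+1}$ relative to $A_{r_{i+1}}$ are $c_{i+1}+x_l$. Since $T_{i+1}\geq0$, we get
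\[
[S_{i+1}:A_{r_{i+1}}]_k\leq\prod_{l<k}(c_{i+1}+y_l)\leq e^{T_{i+1}}\prod_{l<k}(c_{i+1}+q^{2l}d_{i,l}).
\]
As $c_{i+1}+q^{2l}d_{i,l}=d_{i+1,l}$, this proves \eqref{eq:induction}.

Now take $i=K$ and $k=N$. In the basis of monomials, $\det S_K=D_N(e^f\mu)$ and $\det A_{r_K}=\prod_{l<N}r_K^{2l}$. Therefore
\[
D_N(e^f\mu)\leq e^{T_K}\prod_{l<N}\sum_{j=1}^Kc_jr_j^{2l}=e^{T_K}D_N(\mu),
\]
and $T_K\leq\D(f)$ by Lemma \ref{le:energy}.
\end{proof}

\begin{remark}
If $\mu=\sigma_1$ and $f$ is bounded and harmonic off the unit circle, then $\D(f)=\sum_{n\geq1}n|\widehat f(n)|^2$, where $\widehat f(n)$ are the Fourier coefficients of $f$ on that circle. We recover Szeg\H{o}'s bound for Toeplitz determinants, which becomes an equality as $N\to\infty$ by the strong Szeg\H{o} theorem \cite{simon}. So the constant in Theorem \ref{th:szego} cannot be improved.
\end{remark}

\section{The Ginibre ensemble and its linear statistics}

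From now on, $z_1,\dots,z_N$ are the eigenvalues of an $N\times N$ matrix of independent standard complex Gaussians divided by $\sqrt N$. For real $f$ with $\E|f(z_i)|<\infty$ we write
\[
\Lambda_N(f)=\log\E\exp\sum_{i=1}^N\bigl(f(z_i)-\E f(z_i)\bigr).
\]
By Ginibre's formula \cite{gin}, $\E\prod_ie^{f(z_i)}=D_N(e^f\mu_N)/D_N(\mu_N)$, where $\mu_N=e^{-N|z|^2}d^2z$. For $1\leq k\leq N$ let $X_k$ have the density $N^kx^{k-1}e^{-Nx}/(k-1)!$ on $(0,\infty)$. For a radial weight the Gram matrix is diagonal, which gives Kostlan's formula \cite{kostlan}
\begin{equation}\label{eq:kostlan}
\Lambda_N(f^\circ)=\sum_{k=1}^N\Bigl(\log\E e^{F(X_k)}-\E F(X_k)\Bigr).
\end{equation}
We write $Y=X_N$, so that $\E Y=1$ and $\Var Y=1/N$, and we put
\[
\varrho_N(x)=\mathbf 1(x>0)\,\mathbb P(Y>x).
\]
The densities of $X_1,\dots,X_N$ sum to $N\varrho_N$, and the mean density of the eigenvalues is $\rho_N(z)=\frac N\pi\varrho_N(|z|^2)\leq\frac N\pi$.

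We use the following case of the theorem of Rider and Vir\'ag only to identify limits. None of our upper bounds depends on it.

\begin{theorem}[\cite{rv}]\label{th:rv}
If $f:\C\to\R$ is smooth and grows at most polynomially, then $\sum_i(f(z_i)-\E f(z_i))$ converges in law to a centered Gaussian of variance $\frac1{4\pi}\int_\U|\nabla f|^2d^2z+\frac12\sum_{n\in\Z}|n||\widehat f(n)|^2$.
\end{theorem}

The next proposition is our basic estimate. It allows logarithmic growth at infinity, which is what the constant part of $h_N$ will require. The one-dimensional inequality in its proof is due to Bobkov and Ledoux \cite{bl}; we derive it by monotone transport, in the manner of \cite{talagrand}.

\begin{proposition}\label{pr:basic}
Let $f$ be real and locally integrable with $f^\perp\in\dot H^1$. Assume that its profile $F$ is locally absolutely continuous on $(0,\infty)$, that $\int_0^1uF'(u)^2du<\infty$, and that $F(u)=O(\log u)$ as $u\to\infty$. With $\beta(u)=uF'(u)/N$,
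\[
\Lambda_N(f)\leq\D(f^\perp)+N^2\int_0^\infty\frac{du}u\int_0^{\beta(u)}(\beta(u)-b)\,\varrho_N(u-b)\,db.
\]
The inner integral is oriented, so it is nonnegative for either sign of $\beta(u)$.
\end{proposition}

\begin{proof}
By Cauchy--Schwarz, $F(u)=O(|\log u|^{1/2})$ as $u\to0$. Thus $F(X_k)$ and $e^{F(X_k)}$ are integrable. By \eqref{eq:wirt}, $\sum_if^\perp(z_i)$ is integrable, and its mean is zero by rotation invariance. Theorem \ref{th:szego}, applied to the measure $e^{f^\circ}\mu_N$ and the function $f^\perp$, gives
\[
\Lambda_N(f)\leq\D(f^\perp)+\Lambda_N(f^\circ).
\]
It remains to bound the terms of \eqref{eq:kostlan}. For $x,y>0$ we have
\begin{equation}\label{eq:gain}
F(y)-F(x)-N\Bigl(y-x-x\log\frac yx\Bigr)=N\int_x^y(\beta(u)-u+x)\frac{du}u.
\end{equation}
Let $\Omega_x$ be the set of $u>0$ for which $u-x$ lies strictly between $0$ and $\beta(u)$. Whether $y>x$ or $y<x$, only points of $\Omega_x$ contribute positively to the oriented integral. So \eqref{eq:gain} is at most $NJ(x)$, where
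\begin{equation}\label{eq:J}
J(x)=\int_{\Omega_x}|\beta(u)-u+x|\frac{du}u.
\end{equation}

The density of $\log X_k$ is proportional to $e^{-v(t)}$ with $v(t)=Ne^t-kt$. Let $\nu$ be this law conditioned on $[-T,T]$, and let $Z=\int e^{F(e^t)}\nu(dt)$. Let $\tau$ be the increasing $C^1$ bijection of $[-T,T]$ that carries $\nu$ to $Z^{-1}e^{F(e^t)}\nu(dt)$. By the change of variables formula,
\[
\log Z=F(e^{\tau(t)})-v(\tau(t))+v(t)+\log\tau'(t).
\]
We use $\log\tau'\leq\tau'-1$ and integrate against $\nu$. Since $\tau$ fixes the endpoints, $\int(\tau'-1)d\nu=\int v'(t)(\tau(t)-t)\nu(dt)$. With $x=e^t$ and $y=e^{\tau(t)}$,
\[
v(\tau(t))-v(t)-v'(t)(\tau(t)-t)=N\Bigl(y-x-x\log\frac yx\Bigr).
\]
Hence $\log Z\leq\int(F+NJ)(e^t)\,\nu(dt)$. Letting $T\to\infty$ gives
\[
\log\E e^{F(X_k)}-\E F(X_k)\leq N\,\E J(X_k).
\]
Summing over $k$, we get $\Lambda_N(f^\circ)\leq N^2\int_0^\infty J(x)\varrho_N(x)dx$. Tonelli's theorem and the substitution $b=u-x$ turn this into the stated bound.
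\end{proof}

\begin{theorem}\label{th:linstat}
For every $N\geq1$ and $f\in\dot H^1$,
\[
\Lambda_N(f)\leq\frac1{8\pi}\int_\C|\nabla f|^2d^2z.
\]
No smaller constant works for all $N$.
\end{theorem}

\begin{proof}
By \eqref{eq:split} and Cauchy--Schwarz, Proposition \ref{pr:basic} applies. As $\varrho_N\leq1$, its last term is at most $\frac{N^2}2\int_0^\infty\beta(u)^2\frac{du}u=\frac12\int_0^\infty uF'(u)^2du$, and \eqref{eq:split} gives the inequality. For $f\in C_c^\infty(\U)$, Theorem \ref{th:rv} and Fatou's lemma give $\liminf_N\Lambda_N(f)\geq\D(f)$.
\end{proof}

\begin{remark}
Since there is no error term, the theorem can be used on any scale. For example, let $O$ be any bounded open set and $g_O$ its Green function, normalized to have the singularity $-\log|z-w|$. Let $f\in H_0^1(O)$ solve $-\Delta f=4\pi\rho_N$ in $O$, and extend it by zero. Then $\int f\rho_N=2\D(f)$, and applying the theorem to $-f$ gives, for every $N$,
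\[
\mathbb P(\text{no eigenvalue in }O)\leq\exp\Bigl(-\iint_{O\times O}g_O(z,w)\rho_N(z)\rho_N(w)\,d^2z\,d^2w\Bigr).
\]
\end{remark}

\section{The Gaussian fields and the constant $R_*$}

\begin{definition}
Let $\mathcal M$ be the set of finite real signed measures $\varphi$ on $\overline\U$ for which $\log|z-w|$ is integrable with respect to $|\varphi|\otimes|\varphi|$. For $\varphi\in\mathcal M$ let $m(\varphi)=\varphi(\overline\U)$ and
\[
U_\varphi(w)=\int\log|z-w|\,\varphi(dz),\qquad I(\varphi)=-\iint\log|z-w|\,\varphi(dz)\varphi(dw).
\]
\end{definition}

We use the classical facts that $\mathcal M$ is a vector space, and that if $m(\varphi)=0$ then $U_\varphi\in\dot H^1$ and $\int|\nabla U_\varphi|^2=2\pi I(\varphi)$ (see \cite[Chapter I]{landkof}).

\begin{lemma}\label{le:potential}
Let $\varphi\in\mathcal M$ have mass $m$. Then $U_\varphi^\perp\in\dot H^1$, the profile $F$ of $U_\varphi$ is locally absolutely continuous and equals $\frac m2\log u$ for $u\geq1$, and
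\[
\frac14I(\varphi)=\D(U_\varphi-m\log^+|\cdot|)=\D(U_\varphi^\perp)+\frac12\int_0^1uF'(u)^2du.
\]
\end{lemma}

\begin{proof}
The potential $U_{\sigma_1}=\log^+|\cdot|$ vanishes on $\overline\U$, so $I(\varphi)=I(\varphi-m\sigma_1)$. This gives the first equality. For $|z|\leq1\leq r$ we have $\int\log|z-w|\,\sigma_r(dw)=\log r$, which identifies $F$ on $[1,\infty)$. The rest is \eqref{eq:split}.
\end{proof}

In particular $I(\varphi)\geq0$, so the following definition makes sense.

\begin{definition}
For $R\geq1$, let $h^R$ be the centered Gaussian field indexed by $\mathcal M$ with covariance kernel $\frac12\log(R/|z-w|)$, so that
\begin{equation}\label{eq:hR}
\log\E e^{h^R(\varphi)}=\frac14I(\varphi)+\frac14m(\varphi)^2\log R.
\end{equation}
We write $h=h^1$. This is the field of \cite{webb}.
\end{definition}

The price of the constant part will be expressed by the following functions.

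\begin{definition}
For $b,\alpha\in\R$ let
\begin{align*}
\ell_N(b)&=\E\log^+(Y+b)-\log^+b,&L_N(\alpha)&=\int_0^\alpha(\alpha-b)\ell_N(b)\,db,\\
\ell(b)&=\log^+(1+b)-\log^+b,&L(\alpha)&=\int_0^\alpha(\alpha-b)\ell(b)\,db.
\end{align*}
\end{definition}

Since $\log^+$ is nondecreasing and $1$-Lipschitz, $\ell_N-\ell\leq\E(Y-1)_+=\frac12\E|Y-1|\leq\frac1{2\sqrt N}$. Also $0\leq\ell(b)\leq b_+$. Thus
\begin{equation}\label{eq:LN}
L_N(\alpha)\leq L(\alpha)+\frac{\alpha^2}{4\sqrt N},\qquad0\leq L(\alpha)\leq\frac{\alpha_+^3}6.
\end{equation}
For $\alpha\geq1$, integration gives
\begin{equation}\label{eq:Lexplicit}
L(\alpha)=\frac{(1+\alpha)^2}2\log(1+\alpha)-\frac{\alpha^2}2\log\alpha-\frac{3\alpha}2+\frac14.
\end{equation}

\begin{lemma}\label{le:max}
With $\alpha_*$ and $R_*$ as in \eqref{eq:Rstar}, the maximum of $L(\alpha)/\alpha^2$ over $\alpha\neq0$ is attained at $\alpha_*$ and equals $\log R_*$.
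\end{lemma}

\begin{proof}
We have $L(\alpha)/\alpha^2=\int_0^1(1-s)\ell(\alpha s)ds$, and $\ell$ is nondecreasing on $(-\infty,1]$. So it suffices to consider $\alpha\geq1$. There
\[
\alpha L'(\alpha)-2L(\alpha)=2\alpha-\tfrac12-(1+\alpha)\log(1+\alpha).
\]
This function is concave, positive at $1$ and eventually negative, so it has one zero $\alpha_*$, which is the maximum point. Since $L'(\alpha)=(1+\alpha)\log(1+\alpha)-\alpha\log\alpha-1$, the maximum is $L'(\alpha_*)/(2\alpha_*)=1-\frac3{4\alpha_*}-\frac12\log\alpha_*$.
\end{proof}

Although $L_N>L$ near the origin for $\alpha\neq0$, the same parabola lies above every $L_N$. To see this we need a comparison of the two tails of $Y$. Put $\eta(y)=y-1-\log y$ and
\[
\theta_-=\tfrac12\E\bigl[(1-Y)^2\,\mathbf 1(Y<1)\bigr],\qquad\theta_+=\E\bigl[\eta(Y)\,\mathbf 1(Y>1)\bigr].
\]

\begin{lemma}\label{le:tails}
For every $N$ we have $\theta_-\leq\theta_+$ and $\theta_-\leq\frac2{15}$.
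\end{lemma}

\begin{proof}
The law of $Y$ is $Ce^{-N\eta(y)}dy/y$, and $d\eta=(y-1)dy/y$. For $t>0$ let $y_-<1<y_+$ be the solutions of $\eta(y)=t$. Then
\[
\theta_-=C\int_0^\infty\frac{1-y_-}2\,e^{-Nt}dt,\qquad\theta_+=C\int_0^\infty\frac t{y_+-1}\,e^{-Nt}dt.
\]
Writing $2t=\eta(y_+)+\eta(y_-)$, we find $2t-(y_+-1)(1-y_-)=\eta(y_+y_-)\geq0$. Hence $\theta_-\leq\theta_+$.

As $\eta(y)\leq\frac12(y-1)^2$ for $y>1$, it follows that $2\theta_-\leq\theta_-+\theta_+\leq\frac1{2N}$. So $\theta_-\leq\frac18$ for $N\geq2$. For $N=1$, $\theta_-=\frac12-\frac1e<\frac2{15}$.
\end{proof}

\begin{lemma}\label{le:allN}
For all $N\geq1$ and $\alpha\in\R$, $L_N(\alpha)\leq\alpha^2\log R_*$.
\end{lemma}

\begin{proof}
Since $\ell_N$ is nondecreasing on $(-\infty,1]$, we may assume $\alpha\geq1$, as in Lemma \ref{le:max}. Let
\[
g(y)=\int_0^\alpha(\alpha-b)\bigl(\log^+(y+b)-\log^+b\bigr)db,
\]
so that $L_N(\alpha)=\E g(Y)$ and $L(\alpha)=g(1)$. The derivative $g'(y)=\int_y^{y+\alpha}\log^+t\,dt-\alpha\log^+y$ is locally Lipschitz. For $0<y<1$ we have $g''(y)=\log(y+\alpha)\leq\log(1+\alpha)$. For $y>1$,
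\[
g''(y)=\log\Bigl(1+\frac\alpha y\Bigr)-\frac\alpha y\leq-\frac{\alpha-\log(1+\alpha)}{y^2},
\]
because $(x-\log(1+x))/x^2=\int_0^1\frac{s\,ds}{1+sx}$ decreases in $x$. Integrate these bounds twice, starting from $y=1$. Using $\eta''(y)=y^{-2}$, $\E Y=1$ and Lemma \ref{le:tails}, we get
\[
L_N(\alpha)-L(\alpha)\leq\theta_-\log(1+\alpha)-\theta_+\bigl(\alpha-\log(1+\alpha)\bigr)\leq\theta_-\,\delta(\alpha),
\]
where $\delta(\alpha)=2\log(1+\alpha)-\alpha$. If $\delta(\alpha)\leq0$, Lemma \ref{le:max} finishes the proof. This covers $\alpha\geq2.6$, since $\delta$ decreases on $[1,\infty)$ and $\delta(2.6)<0$.

For the remaining $\alpha$ we use $\theta_-\leq\frac2{15}$ and $\log R_*\geq L(3)/9>0.2107$. It is enough to show that
\[
Q(\alpha)=0.2107\,\alpha^2-L(\alpha)-\tfrac2{15}\delta(\alpha)
\]
is positive on $[1,2.6]$. By \eqref{eq:Lexplicit}, the values of $Q$ at $1$, $2$ and $2.6$ are $0.0229$, $0.0090$ and $0.0086$ to four decimals, so each exceeds $0.008$. The function
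\[
Q''(\alpha)=0.4214-\log\Bigl(1+\frac1\alpha\Bigr)+\frac4{15(1+\alpha)^2}
\]
is increasing, with $Q''(2)<0.05$ and $Q''(2.6)<0.12$. On an interval of length $d$ where $Q''\leq c$, with $c>0$, the function $Q$ lies at most $cd^2/8$ below its chord. This is $0.00625$ on $[1,2]$ and $0.0054$ on $[2,2.6]$. Thus $Q>0$ on both intervals.
\end{proof}

\section{Domination of the logarithm of the absolute value of the characteristic polynomial}

For $\varphi\in\mathcal M$, Fubini's theorem shows that the field \eqref{eq:hN} is almost surely $\varphi$-integrable, with
\[
h_N(\varphi)=\int h_N\,d\varphi=\sum_{i=1}^N\bigl(U_\varphi(z_i)-\E U_\varphi(z_i)\bigr).
\]

\begin{definition}
For $m\in\R$, the excess of $h_N$ over $h$ at mass $m$ is
\[
\mathcal E_N(m)=\sup\bigl\{\log\E e^{h_N(\varphi)}-\log\E e^{h(\varphi)}:\varphi\in\mathcal M,\ m(\varphi)=m\bigr\}.
\]
\end{definition}

We now have everything needed for the main result.

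\begin{theorem}\label{th:main}
\leavevmode
\begin{enumerate}
\item[(i)] For every $N\geq1$, $\mathcal E_N(0)=0$. That is, $\E e^{h_N(\varphi)}\leq\E e^{h(\varphi)}$ for all $\varphi\in\mathcal M$ of mass zero. For $m\neq0$,
\[
0<\mathcal E_N(m)\leq N^2L\Bigl(\frac m{2N}\Bigr)+\frac{m^2}{16\sqrt N}\leq\frac{m_+^3}{48N}+\frac{m^2}{16\sqrt N}.
\]
\item[(ii)] For every $\alpha\in\R$, $N^{-2}\mathcal E_N(2\alpha N)\to L(\alpha)$ as $N\to\infty$.
\item[(iii)] If $R\geq R_*$, then $\E e^{h_N(\varphi)}\leq\E e^{h^R(\varphi)}$ for all $N\geq1$ and all $\varphi\in\mathcal M$. If $1\leq R<R_*$, then for every sufficiently large $N$ this inequality fails for some $\varphi\in\mathcal M$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\varphi\in\mathcal M$ have mass $m=2\alpha N$, and apply Proposition \ref{pr:basic} to $f=U_\varphi$. In the part $u<1$ of the integral we use $\varrho_N\leq1$. By Lemma \ref{le:potential}, this part and $\D(f^\perp)$ together contribute at most $\frac14I(\varphi)$. For $u>1$ we have $\beta(u)=\alpha$, and
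\begin{equation}\label{eq:outer}
\int_1^\infty\varrho_N(u-b)\frac{du}u=\E\int_1^\infty\mathbf 1(b<u<Y+b)\frac{du}u=\ell_N(b).
\end{equation}
So the part $u>1$ equals $N^2L_N(\alpha)$, and we have shown that
\begin{equation}\label{eq:upper}
\mathcal E_N(2\alpha N)\leq N^2L_N(\alpha).
\end{equation}
With \eqref{eq:LN}, this gives the upper bounds in (i) and (ii). With Lemma \ref{le:allN}, it gives $\mathcal E_N(m)\leq\frac14m^2\log R_*$, which by \eqref{eq:hR} is the first claim of (iii).

For the lower bounds, first take $\varphi=m\sigma_1$. Then $h(\varphi)=0$, while $h_N(\varphi)$ is $m$ times the centered version of the nonconstant variable $\sum_i\log^+|z_i|$. By Jensen's inequality $\mathcal E_N(m)\geq0$, strictly if $m\neq0$. This completes (i), and also (ii) for $\alpha\leq0$, where $L(\alpha)=0$.

Now fix $\alpha>0$ and let $a=\min(\alpha,1)$. With $\omega$ the uniform probability measure on $\U$, take
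\[
\varphi_N=2N\bigl(a\,\omega+(\alpha-a)\sigma_1\bigr).
\]
Its potential is $NF_1(|z|^2)$, where $F_1$ is the Lipschitz function equal to $a(u-1)$ for $u\leq1$ and to $\alpha\log u$ for $u\geq1$. Thus $\beta(u)=au$ for $u<1$ and $\beta(u)=\alpha$ for $u\geq1$, and the function $J$ of \eqref{eq:J} does not depend on $N$.

Let $\lambda_k\geq0$ be the $k$th term of \eqref{eq:kostlan}. Rescaling the integration variable by $t>0$ and applying Jensen's inequality, we find
\[
\lambda_k\geq N\,\E\bigl(F_1(tX_k)-F_1(X_k)\bigr)-k(t-1-\log t).
\]
Fix $x\in(0,1)$ and let $k=\lceil xN\rceil$, so that $X_k\to x$ in $L^2$. The set $\Omega_x=\{u>x:u-\beta(u)<x\}$ is an interval $(x,y)$. Indeed, $u-\beta(u)$ is continuous and increasing if $\alpha<1$, and $\Omega_x=(x,x+\alpha)$ if $\alpha\geq1$. Taking $t=y/x$ and using \eqref{eq:gain}, we get
\[
\liminf_{N\to\infty}N^{-1}\lambda_{\lceil xN\rceil}\geq\int_x^y(\beta(u)-u+x)\frac{du}u=J(x).
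\]
By Fatou's lemma, $\liminf_NN^{-2}\log\E e^{h_N(\varphi_N)}$ is at least
\[
\int_0^1J(x)\,dx=\int_0^\infty\frac{du}u\int_0^{\beta(u)}(\beta(u)-b)\,\mathbf 1(0<u-b<1)\,db.
\]
For $u<1$ the indicator equals one, because $0<\beta(u)\leq u$. This part is therefore $\frac12\int_0^1\beta(u)^2\frac{du}u=\frac1{4N^2}I(\varphi_N)$, by Lemma \ref{le:potential}. The part $u>1$ equals $L(\alpha)$, by \eqref{eq:outer} with $Y$ replaced by $1$. This proves (ii).

Finally, let $R<R_*$. By (ii) and Lemma \ref{le:max}, $\mathcal E_N(m)>\frac14m^2\log R$ for $m=2\alpha_*N$ and all large $N$. This is the second claim of (iii).
\end{proof}

\begin{remark}
The proof shows why $R_*>1$ although the excess at any fixed mass tends to zero. The extremal masses are of order $N$. In the lower bound for $\alpha=\alpha_*$, a squared modulus near $x$ is moved to $x+\alpha_*$. So $R_*$ is determined by the large deviation in which the whole spectrum leaves the disk and fills the annulus $\alpha_*\leq|z|^2\leq\alpha_*+1$.
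\end{remark}

Replacing $\varphi$ by $t\varphi$ in (i) and letting $t\to0$, we obtain
\begin{equation}\label{eq:var}
\Var h_N(\varphi)\leq\Var h(\varphi)+\frac{m(\varphi)^2}{8\sqrt N}.
\end{equation}
We use this first to show that \eqref{eq:question} is sharp for each $\varphi$ of mass zero.

\begin{corollary}
For every $\varphi\in\mathcal M$, $\E e^{h_N(\varphi)}\to\E e^{h(\varphi)}$. In particular, if $m(\varphi)=0$, then $\sup_N\E e^{h_N(\varphi)}=\E e^{h(\varphi)}$.
\end{corollary}

\begin{proof}
If $\varphi$ has a density in $C_c^\infty(\U)$, Theorem \ref{th:rv} applies to $U_\varphi$. Since $U_\varphi-m(\varphi)\log^+|\cdot|$ is bounded and harmonic outside the disk, the limiting variance is twice the value of $\D$ on this function. By Lemma \ref{le:potential} it equals $\frac12I(\varphi)$.

For general $\varphi$, shrink it slightly towards the origin and mollify. This gives measures $\varphi_j$ of the same mass with densities in $C_c^\infty(\U)$. The gradients $\nabla U_{\varphi-\varphi_j}$ tend to zero in $L^2_{\mathrm{loc}}$ and are uniformly $O(|z|^{-2})$ at infinity, so $I(\varphi-\varphi_j)\to0$. By \eqref{eq:var}, $h_N(\varphi_j)$ approximates $h_N(\varphi)$ in $L^2$ uniformly in $N$, and thus $h_N(\varphi)\to h(\varphi)$ in law. Theorem \ref{th:main} applied to $2\varphi$ makes the exponentials uniformly integrable.
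\end{proof}

Let us return to the coefficients studied in \cite{webb}. For $n\in\Z$ and $k\geq1$, let $e_{n,k}$ be the normalized Dirichlet eigenfunctions of $-\Delta$ on $\U$, with angular factor $e^{in\theta}$ and eigenvalue $j_{n,k}^2$. Put $\gamma^{(N)}_{n,k}=\int_\U h_N\overline{e_{n,k}}\,d^2z$. The space $\mathcal H^{-s}$ is normed so that $\|h_N\|_{-s}^2=\sum_{n,k}|\gamma^{(N)}_{n,k}|^2j_{n,k}^{-2s}$. It is computed in \cite{webb} that $\int_\U e_{0,k}\,d^2z=2\sqrt\pi/j_{0,k}$, and that the corresponding coefficients of $h$ have second moments $\pi j_{n,k}^{-2}(1+1/|n|)$ for $n\neq0$ and $\pi j_{0,k}^{-2}$ for $n=0$.

\begin{corollary}\label{cor:modes}
For all $N,k\geq1$ and $n\neq0$,
\[
\E|\gamma^{(N)}_{n,k}|^2\leq\frac\pi{j_{n,k}^2}\Bigl(1+\frac1{|n|}\Bigr),\qquad\E|\gamma^{(N)}_{0,k}|^2\leq\frac\pi{j_{0,k}^2}\Bigl(1+\frac1{2\sqrt N}\Bigr).
\]
Consequently $h_N\to h$ in law in $\mathcal H^{-s}$ for every $s>0$.
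\end{corollary}

\begin{proof}
Apply \eqref{eq:var} to the real and imaginary parts of $e_{n,k}\,d^2z$, which have mass zero when $n\neq0$. Since $\sum_{n,k}j_{n,k}^{-2-2s'}<\infty$ for $s'>0$, we get $\sup_N\E\|h_N\|_{-s'}^2<\infty$. The embedding of $\mathcal H^{-s'}$ in $\mathcal H^{-s}$ is compact for $s'<s$, so $(h_N)$ is tight in $\mathcal H^{-s}$. The limit was identified in the previous proof.
\end{proof}

\begin{remark}
In \cite{webb} the bound is $Cj_{n,k}^2$, convergence is proved for $s>2$, and the range $s>0$ is suggested. That range only needs a bound of order $j_{n,k}^{-2}$, which can also be deduced from the Poincar\'e inequality of \cite{chafai,suzuki}. What Corollary \ref{cor:modes} adds is the constants. Its first bound uses only Theorem \ref{th:szego}, so it holds unchanged if $\mu_N$ is replaced by any absolutely continuous, locally finite, rotation invariant $\mu$ with $0<D_N(\mu)<\infty$, provided $h_N$ is defined.
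\end{remark}

We end with the joint moments of the characteristic polynomial. As in work on its maximum \cite{lambert}, we pass from points to averages by subharmonicity.

\begin{corollary}\label{cor:moments}
Let $N,p\geq1$, $t_1,\dots,t_p\geq0$ and $|x_1|,\dots,|x_p|\leq1-N^{-1/2}$. Then
\[
\E\prod_{i=1}^pe^{t_ih_N(x_i)}\leq e^{\frac12\sum_it_i}\prod_{i,j=1}^p\Bigl(\frac{R_*}{\max(|x_i-x_j|,N^{-1/2})}\Bigr)^{t_it_j/4}.
\]
\end{corollary}

\begin{proof}
Let $r=N^{-1/2}$, and let $\nu_i\in\mathcal M$ be the uniform probability measure on $\{|z-x_i|=r\}$. Since $\Delta h_N\geq-2\pi\rho_N\geq-2N$, the function $h_N(z)+\frac N2|z-x_i|^2$ is subharmonic. Hence $h_N(x_i)\leq h_N(\nu_i)+\frac12$. The potential $U_{\nu_j}(z)=\log\max(|z-x_j|,r)$ is subharmonic too, so
\[
\int U_{\nu_j}\,d\nu_i\geq\log\max(|x_i-x_j|,r).
\]
Now apply Theorem \ref{th:main}(iii) and \eqref{eq:hR} to $\varphi=\sum_it_i\nu_i$.
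\end{proof}

\begin{remark}
The diagonal terms give the factors $N^{t_i^2/8}$, and for separated points the others give $|x_i-x_j|^{-t_it_j/2}$ for $i<j$. These are the powers in the asymptotics of \cite{ww,bdhk}, so in the range covered there the bound is sharp up to a bounded factor. Outside that range we claim only the upper bound.
\end{remark}

\end{document}
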